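# Sharp bounds on the frequency of maximal hysteresis of monotone Simple Volatile Memristors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory time $\tau$ of a Simple Volatile Memristor (SVM) can be estimated from the frequency $f$ at which its current-voltage hysteresis loop has the largest area, through the rule $2\pi f\tau\approx1$. Here we determine how wrong this rule can be when the steady-state conductance is only known to be monotone and nonconstant. For an unbiased sinusoidal voltage we prove that the area has exactly one peak, and that the possible values of $2\pi f\tau$ at this peak fill an explicit interval, approximately $(0.764,1.112)$. For a single lobe the interval is approximately $(0.596,1.517)$. A triangular voltage gives no such guarantee: a monotone SVM with one memory time can then have arbitrarily many peaks, and its highest peak can lie at arbitrarily low frequency. For regular waveforms with the symmetries of the cosine, we trace this difference to the sign of the curvature of $V^2$ next to the turning points. Lastly, we show that $V\propto\operatorname{sgn}(\cos2\pi ft)\sqrt{|\cos2\pi ft|}$ makes the rule exact for every monotone SVM, and that no other waveform in our class of symmetric sweeps has a device-independent peak.

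## 1 Introduction

Volatile memristors supply neuromorphic circuits with short-term memory, and the duration of this memory determines which signals a circuit can process. Several fluidic iontronic devices [1–3] are well described by a conductance that relaxes to a steady-state value $h(V)$ on a single timescale $\tau$. Kamsma, van Roij and Spitoni [4] named such devices Simple Volatile Memristors (SVMs). They proposed to measure $\tau$ by finding the frequency $f$ that maximises the area $H$ of the pinched current-voltage ($I$–$V$) loop.

For a sinusoidal voltage, Ref. [4] expresses $H$ as a series in the Taylor coefficients of $h$. The peak lies at $2\pi f\tau=1$ for linear $h$, and near $0.91$ and $0.86$ for the cubic and quintic terms. Kamsma et al. [5] recently obtained $2\pi f\tau\approx0.93$ for one lobe of a linear SVM under a triangular voltage, and applied this to membranes of conical channels. The same relaxation model is used for solids, where $2\pi f\tau\sim1$ is also known as the regime of strongest response [6]. Lipan et al. [7] classified its self-crossings for quartic $h$, and gave an $h$-independent relation between $\tau$ and the slopes of the two branches of a loop. The frequency dependence of loop areas has also been studied for ion channels and nanochannels [8–10].

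These results locate the peak once a model for $h$ is specified. In this work we ask what the peak says about $\tau$ when $h$ is *not* specified. Is there only one peak, how far can it lie from $2\pi f\tau=1$, and does the waveform matter? We assume only that $h$ is monotone and nonconstant on the swept range. To our knowledge, neither uniqueness of the peak nor a bound valid for all such devices was known.

In Sec. 2 we write the area as an integral of $h'$ against a positive kernel. In Sec. 3 we prove that a sinusoidal sweep gives a unique peak, and we find its exact range for the whole loop and for one lobe (Theorem 1). In Sec. 4 we give a curvature criterion for other regular symmetric sweeps (Theorem 2). The triangular sweep fails this criterion, and for $h=1+\alpha V^k$ with $k$ odd its peak tends to zero frequency like $k^{-1/2}$ (Theorem 3). In Sec. 5 we identify the one symmetric sweep for which the rule is exact (Theorem 4).

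## 2 Monotone Simple Volatile Memristors

We measure time in units of $\tau$ and voltage in units of the sweep amplitude. The dimensionless angular frequency is then $\omega=2\pi f\tau$. With $\theta=\omega t$ the phase, we write throughout

$$\ell=\pi/2,\qquad \lambda=1/\omega,\qquad z=\lambda\ell,\qquad \xi=\lambda\theta .$$

**Definition 1.** An *SVM* [4] has current $I=gV$ and conductance obeying $\dot g=h(V)-g$. We take $h\in C^1[-1,1]$ with $h(0)=1$. The SVM is *monotone* if $h$ is monotone and nonconstant on $[-1,1]$.

Ref. [4] takes $h$ analytic. The devices that we construct have positive polynomial $h$, so they also belong to that class.

**Definition 2.** A *symmetric sweep* is a voltage $V(t)=v(\omega t)$ with the following properties:

- $v$ is continuous and even, with $v(\theta+\pi)=-v(\theta)$ and $v(0)=1$;
- $v^2\in C^1[0,\ell]$, while $v>0$ and $v'<0$ on $(0,\ell)$.

The sweep is *regular* if moreover $v\in C^3[0,\ell]$ and $v'(\ell)\ne0$. Derivatives at endpoints are one-sided.

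The sinusoidal sweep $v=\cos\theta$ is regular. So is the triangular sweep, which has $v=1-\theta/\ell$ on $[0,\pi]$.

After transients have decayed, $g$ is a $2\pi$-periodic function of $\theta$. On $[0,\pi]$ we define

$$u(\theta)=\tfrac12[g(\theta)-g(-\theta)],\qquad w=2|vv'|,\qquad p=h'(v)|v'|.$$

The function $w$ is continuous and symmetric about $\ell$. The two branches of the loop at voltage $v(\theta)$ differ in current by $2vu$. Hence the areas of the two lobes and of the whole loop are

$$H_+=\int_0^\ell w|u|\,d\theta,\qquad H_-=\int_\ell^\pi w|u|\,d\theta,\qquad H=H_++H_- .$$

A *peak* is a local maximum of an area as a function of $\omega$. Replacing $h-1$ by a nonzero multiple only rescales the areas, so in proofs we take monotone SVMs to be increasing.

### 2.1 The area as an integral over the steady-state conductance

Let $R$ be the inverse of $\lambda^2-\partial_\theta^2$ on $[0,\pi]$ with zero boundary values. On functions symmetric about $\ell$, it reduces to the inverse on $[0,\ell]$ with zero value at $0$ and zero derivative at $\ell$. In both cases the Green's function is

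$$G(\theta,\phi)=a(\min\{\theta,\phi\})\,b(\max\{\theta,\phi\}),\qquad a(\theta)=\frac{\sinh\lambda\theta}{\lambda},\tag{2.1}$$

where

$$b(\theta)=\frac{\sinh\lambda(\pi-\theta)}{\sinh\lambda\pi}\ \text{ on }[0,\pi],\qquad b(\theta)=\frac{\cosh\lambda(\ell-\theta)}{\cosh z}\ \text{ on }[0,\ell].$$

The kernel $G$ is symmetric and is positive in the interior. Moreover $a'b-ab'=1$ and $\partial_\lambda R=-2\lambda R^2$.

**Lemma 1.** *For an increasing SVM under a symmetric sweep, the branches of the loop meet only at the origin and at the turning points. The areas are*

$$H=\int_0^\pi\Phi\,p\,d\theta,\qquad H_+=\int_0^\pi\Phi_+\,p\,d\theta,\tag{2.2}$$

*where $\Phi=\lambda Rw$ and $\Phi_+=\lambda R(w\mathbf 1_{[0,\ell]})$ do not depend on the device.*

*Proof.* Let $\bar g$ be the even part of $g$. The even and odd parts of $g'=\lambda(h(v)-g)$ read

$$u'=\lambda(h(v)-\bar g),\qquad \bar g'=-\lambda u.$$

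(The second equation is the branch relation of Ref. [7].) Thus $\lambda^2u-u''=\lambda p$. Since $u$ is odd and $2\pi$-periodic, $u(0)=u(\pi)=0$. We conclude that, for any SVM,

$$u=\lambda Rp .\tag{2.3}$$

For an increasing SVM we have $p\ge0$ and $p\not\equiv0$, so $u>0$ on $(0,\pi)$. The symmetry of $G$ now gives Eq. (2.2). ∎

In particular, for monotone SVMs our $H$ agrees with the area defined in Ref. [4]. It tends to zero as $\omega\to0$ and as $\omega\to\infty$, because $R1\le\min\{\lambda^{-2},\pi^2/8\}$.

**Lemma 2.** *Every nonzero finite positive measure $\mu$ on $[0,\pi]$ is a weak limit of positive multiples of measures $p\,d\theta$ belonging to polynomials $h$ with $h,h'>0$ on $[-1,1]$. If $\mu$ is symmetric about $\ell$, then $h-1$ can be chosen odd.*

*Proof.* The homeomorphism $v:[0,\pi]\to[-1,1]$ carries $p\,d\theta$ to $h'(x)\,dx$. The image of $\mu$ can be approximated weakly by strictly positive continuous densities, and these uniformly by positive polynomials $P$. In the symmetric case we replace $P$ by its even part. Now take $h(x)=1+\epsilon\int_0^xP$ with $\epsilon>0$ small. ∎

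## 3 The peak under a sinusoidal sweep

For $v=\cos\theta$ we have $w=|\sin2\theta|$. Substitution in the boundary value problems shows that on $[0,\ell]$

$$\Phi=\frac{\lambda\sin2\theta+2\sinh\xi/\cosh z}{\lambda^2+4},\qquad 
\Phi_+=\frac{\lambda\sin2\theta+\sinh\xi/\cosh z}{\lambda^2+4},\tag{3.1}$$

while on $[\ell,\pi]$

$$\Phi(\theta)=\Phi(\pi-\theta),\qquad \Phi_+(\theta)=\frac{\sinh\lambda(\pi-\theta)}{(\lambda^2+4)\cosh z}.\tag{3.2}$$

Let $q=(4-\lambda^2)/(4+\lambda^2)$. We will see that each equation below has exactly one positive root $\lambda$, whose reciprocal defines the listed frequency.

| Frequency | Equation | Approximate value |
|---|---|---|
| $\Omega_1$ | $q=z\tanh z/(1+2\cosh z)$ | $0.596$ |
| $\Omega_2$ | $q=z\tanh z/(1+\cosh z)$ | $0.764$ |
| $\Omega_3$ | $q=1-2z/\sinh2z$ | $1.112$ |
| $\Omega_4$ | $q=z\tanh z$ | $1.517$ |

**Theorem 1.** *For a monotone SVM under the sinusoidal sweep, each of $H$, $H_+$ and $H_-$ has exactly one stationary frequency, which is a nondegenerate global maximum. The peak $\omega_*$ of $H$ and the peaks $\omega_\pm$ of $H_\pm$ satisfy*

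$$\Omega_2<\omega_*<\Omega_3,\qquad \Omega_1<\omega_\pm<\Omega_4 .$$

*Every value in these intervals is attained by a monotone SVM with polynomial $h$.*

We prove this with two lemmas, one for the number of peaks and one for their position.

### 3.1 Uniqueness of the peak

A sum of single-peaked functions can have many peaks. The next lemma excludes this for the terms in Eqs. (3.1) and (3.2). Its variance estimate is the Bhatia–Davis inequality [11].

**Lemma 3.** *Let $c\ge0$ and let $\nu$ be a finite positive measure on $[0,\ell]$, not both zero. Then*

$$A(\lambda)=\frac1{\lambda^2+4}\left[c\lambda+\int_{[0,\ell]}\frac{\sinh\lambda\theta}{\theta\cosh z}\,d\nu(\theta)\right]$$

*has exactly one stationary point on $(0,\infty)$, which is a nondegenerate global maximum. At $\theta=0$ the integrand is defined by continuity.*

*Proof.* Put $s=\log\lambda$ and $T=z\tanh z$. For each term of the mixture $A$, including its prefactor, let $\sigma$ be the $s$-derivative of its logarithm. The first term has $\sigma=q$. The term at $\theta$ has

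$$\sigma=q-1+\xi\coth\xi-T,\qquad 0\le\xi\le z .$$

The function $\xi\coth\xi$ increases from $1$. It is convex, since its second derivative is $2(\xi\coth\xi-1)/\sinh^2\xi$. Hence $\xi\,(\xi\coth\xi)'$ increases as well. Comparing $\xi$ with $z$, and using $z\coth z-T=2z/\sinh2z$, we obtain

$$1-T\le\xi\coth\xi-T<1,\qquad 
\partial_s(\xi\coth\xi-T)\le\partial_s\frac{2z}{\sinh2z}<0.\tag{3.3}$$

Since $\partial_sq=q^2-1$, every term satisfies

$$q-T\le\sigma\le q,\qquad \partial_s\sigma\le q^2-1 .$$

Let $\langle\cdot\rangle$ be the average over the terms, weighted by their contributions to $A$. At a stationary point $\langle\sigma\rangle=0$. Averaging $(q-\sigma)(\sigma-q+T)\ge0$ then gives $\langle\sigma^2\rangle\le q(T-q)$, so

$$\frac{\partial_s^2A}{A}=\langle\sigma^2+\partial_s\sigma\rangle\le qT-1 .$$

If $q\le0$ this is negative. If $q>0$ we use $\lambda^3\ge3\lambda-2$ to find

$$5(4+\lambda^2)-8\lambda(4-\lambda^2)\ge5\lambda^2-8\lambda+4>0 .$$

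Thus $\lambda q<5/8$, and $qT\le\ell\lambda q<5\pi/16<1$.

Every stationary point is therefore a nondegenerate maximum. There is at most one, because two would enclose a local minimum. There is at least one, because $A$ is positive and tends to zero at both ends of $(0,\infty)$. ∎

### 3.2 Position of the peak

The next lemma uses the classical fact that Green's functions of the form (2.1) preserve monotone ratios [12]. We include the short computation.

**Lemma 4.** *For the sinusoidal sweep and any $\lambda>0$, the function $\lambda\partial_\lambda\log\Phi$ is strictly decreasing in $\theta$ on $(0,\ell)$. The function $\lambda\partial_\lambda\log\Phi_+$ is strictly decreasing on $(0,\pi)$.*

*Proof.* Take $(W,L)=(w,\ell)$ in the first case and $(W,L)=(w\mathbf 1_{[0,\ell]},\pi)$ in the second. Put $f_1=RW$ and $f_2=Rf_1$. The function in question equals $1-2\lambda^2f_2/f_1$. Differentiating the integrals against Eq. (2.1), and using $a'b-ab'=1$, yields

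$$(f_2'f_1-f_2f_1')(\theta)=\int_0^\theta\!\!\int_\theta^L a(\phi)b(\psi)\big[W(\phi)f_1(\psi)-f_1(\phi)W(\psi)\big]\,d\psi\,d\phi .$$

The ratio $\sinh(\lambda\theta)/\sin2\theta$ strictly increases on $(0,\ell)$. By Eq. (3.1), $W/f_1$ is therefore positive and strictly decreasing there. In the second case it vanishes on $[\ell,\pi)$. So the bracket is nonnegative, and it is positive when $\phi<\ell$. Hence $f_2/f_1$ strictly increases. ∎

*Proof of Theorem 1.* Replacing $h(x)$ by $h(-x)$ exchanges the lobes, so it suffices to treat $H$ and $H_+$. By Eqs. (2.2), (3.1) and (3.2), both have the form in Lemma 3. This proves the first claim.

Lemma 3 also applies to the four functions

$$\frac{\lambda(2+\operatorname{sech}z)}{\lambda^2+4},\qquad
\frac{2\lambda(1+\operatorname{sech}z)}{\lambda^2+4},\qquad
\frac{2\tanh z}{\lambda^2+4},\qquad
\frac{\lambda\operatorname{sech}z}{\lambda^2+4}.$$

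These are $\partial_\theta\Phi_+(0)$, $\partial_\theta\Phi(0)$, $\Phi(\ell)$ and $-\partial_\theta\Phi_+(\pi)$. Their stationarity conditions are the four equations in the table, which thus have unique roots. Let $\sigma_j(\lambda)$ be $\lambda\partial_\lambda\log$ of the $j$th function. It is positive for $\omega>\Omega_j$ and negative for $\omega<\Omega_j$.

By Lemma 4, $\lambda\partial_\lambda\log\Phi$ decreases strictly from $\sigma_2$ to $\sigma_3$ as $\theta$ runs over $(0,\ell)$. Averaging with the weight $\Phi p$ gives

$$\sigma_3<\lambda\partial_\lambda\log H<\sigma_2 .$$

At the peak we thus have $\sigma_3<0<\sigma_2$, which means $\Omega_2<\omega_*<\Omega_3$.

Conversely, fix $\omega\in(\Omega_2,\Omega_3)$. Then $\partial_\lambda\Phi$ is positive for small $\theta>0$ and negative at $\theta=\ell$. Lemma 2, applied to point masses, gives increasing polynomials with $\partial_\lambda H$ of either sign at this frequency. A convex combination of them has $\partial_\lambda H=0$, and hence $\omega_*=\omega$.

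The same argument applies to $H_+$, with $\sigma_1$ and $\sigma_4$ at the ends of $(0,\pi)$. ∎

**Remark 1.** Monotonicity cannot simply be dropped. If $h=1+\alpha T_k$ with $T_k$ a Chebyshev polynomial, then $p=\alpha k\sin k\theta$. Eq. (2.3) gives $H\propto\lambda/(\lambda^2+k^2)$, which peaks at $\omega=1/k$.

**Remark 2.** Spatially symmetric SVMs obey a different rule. Let $h$ be even, and monotone and nonconstant on $[0,1]$. Then $p$ and $u$ are antisymmetric about $\ell$, and by the maximum principle $u$ has one sign on $(0,\ell)$. Therefore

$$H=\left|\int_0^\pi u\sin2\theta\,d\theta\right|=\frac{\omega}{1+4\omega^2}\left|\int_0^\pi p\sin2\theta\,d\theta\right|,$$

which peaks at exactly $\omega=1/2$.

### 3.3 Ordering of SVM examples

Lemma 4 also determines the direction in which a nonlinearity shifts the peak.

**Lemma 5.** *Let $h_1,h_2$ describe monotone SVMs under the sinusoidal sweep, and put $m_i(x)=|h_i'(x)+h_i'(-x)|$. If $m_2=\rho\,m_1$ with $\rho$ strictly increasing on $(0,1)$, then $\omega_*(h_2)<\omega_*(h_1)$.*

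*Proof.* The areas are $H_i=\int_0^\ell\Phi\,m_i(\cos\theta)\sin\theta\,d\theta$. At the peak of $H_1$, Lemma 4 shows that $\partial_\lambda\Phi$ changes from positive to negative at some $\theta_0\in(0,\ell)$. At this frequency

$$\partial_\lambda H_2=\int_0^\ell[\rho(\cos\theta)-\rho(\cos\theta_0)]\,\partial_\lambda\Phi\;m_1(\cos\theta)\sin\theta\,d\theta>0 .$$

So the unique peak of $H_2$ lies at a larger $\lambda$. ∎

Consequently, the values $1,\ 0.91,\ 0.86$ found in Ref. [4] for $h=1+\alpha x^k$ with $k=1,3,5$ begin a strictly decreasing sequence. Its limit is $\Omega_2$, because the weight $\cos^{k-1}\theta$ concentrates at $\theta=0$.

Higher-order terms can also raise the peak frequency. A monotone cubic has $\omega_*>1$ when its linear and cubic coefficients have opposite signs. An example at unit amplitude is the conductance $1-1.07x+0.06x^2+0.167x^3$ used in the spiking circuit of Ref. [4].

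## 4 The role of the waveform

For linear $h$, sinusoidal and triangular sweeps give very similar area curves [5]. We now show that they differ greatly over the class of all monotone SVMs. The relevant quantity is the curvature of $v^2$ next to the turning point,

$$\kappa=(v^2)''(0^+)=-w'(0^+).$$

The sinusoidal sweep has $\kappa=-2$, while the triangular sweep has $\kappa=2/\ell^2$.

**Theorem 2.** *Consider a regular symmetric sweep.*

1. *If $\kappa<0$, there is an $\Omega>0$ such that, for every monotone SVM, all stationary frequencies of $H$ lie in $(\Omega,1.31)$.*
2. *If $\kappa>0$, then for every $n\in\mathbb N$ and $\Omega>0$ there is a monotone SVM for which $H$ has at least $n$ peaks in $(0,\Omega)$. One can take $h-1$ to be an odd polynomial.*

We need the low-frequency behaviour of $D(\theta,\lambda)=\partial_\omega\Phi$. A regular sweep has $w\in C^2[0,\ell]$ and $w(\ell)=0$. We write

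$$\gamma=-w'(\ell^-)=2v'(\ell)^2>0,\qquad S=\frac{\sinh\xi}{\lambda\cosh z},\qquad N=(2-\xi\coth\xi+z\tanh z)\,S .$$

By Eq. (3.3), $S\le N\le(1+z)S$. The next lemma is proved in Appendix A.1.

**Lemma 6.** *For a regular symmetric sweep there is a constant $C$ such that, for $0\le\theta\le\ell$ and $\lambda>0$,*

$$D=w(\theta)-w(0)(1+\xi)e^{-\xi}+\gamma N+r,\qquad |r|\le C\min\{\theta/\lambda,\ \lambda^{-2}\}.\tag{4.1}$$

### 4.1 Sweeps that confine the peaks

*Proof of Theorem 2, part 1.* For $0<\theta\le\phi\le\ell$ we have

$$\lambda G=\frac{\sinh\lambda\theta\,\cosh\lambda(\ell-\phi)}{\cosh z},\qquad\text{so}\qquad \lambda\partial_\lambda\log(\lambda G)>1-z\tanh z .$$

The right-hand side is positive for $\omega\ge1.31$. Hence $H$ has no stationary point there, for any symmetric sweep.

For the lower bound it suffices, by Eq. (2.2), to show that $D>0$ on $(0,\ell]$ for all large $\lambda$. Since $w'(0)>0$, $\gamma>0$ and $w>0$ on $(0,\ell)$, there are $c>0$ and $\delta\in(0,\ell)$ with

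$$w(\theta)-w(0)\ge c\theta\ \text{ on }[0,\delta],\qquad w(\theta)\ge c(\ell-\theta)\ \text{ on }[\delta,\ell].$$

On $(0,\delta]$, Eq. (4.1) and $(1+\xi)e^{-\xi}\le1$ give $D\ge(c-C/\lambda)\theta$. This is positive for large $\lambda$.

On $[\delta,\ell]$ put $\eta=\lambda(\ell-\theta)$. For large $\lambda$ we have $N\ge S\ge e^{-\eta}/(2\lambda)$. Since $\eta+e^{-\eta}\ge1$,

$$w+\gamma N\ge\frac{\min\{c,\gamma/2\}}{\lambda}.$$

The other terms of Eq. (4.1) are $O(\lambda^{-2})$ uniformly on this interval. So $D>0$ here as well. ∎

### 4.2 Sweeps that allow arbitrarily many peaks

*Proof of Theorem 2, part 2.* Since $w\ge0$ and $w'(0)<0$, we have $w(0)>0$. Put $D_0(\lambda)=\lim_{\theta\to0}D(\theta,\lambda)/\theta$. As $\lambda\to\infty$, Lemma 6 gives

$$D_0(\lambda)=-\kappa+O(\lambda^{-1}),\qquad \lambda D(\ell,\lambda)\to2\gamma,\qquad D(\theta,\lambda)=w(\theta)+O(\lambda^{-2}),$$

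the last for fixed $\theta\in(0,\ell)$.

Let $\mathcal K$ be the set of finite nonnegative combinations of $D_0$ and the functions $D(\theta,\cdot)$ with $0<\theta\le\ell$. For $0<\theta<\ell$ it contains

$$B_\theta=D(\theta,\cdot)+\frac{w(\theta)}{\kappa}D_0 .$$

The limits above, together with Eq. (4.1) at $\xi=1$, show that

$$\limsup_{\lambda\to\infty}\lambda|B_\theta(\lambda)|\le C_1,\qquad \lim_{\theta\to0}B_\theta(1/\theta)=-\frac{2w(0)}{e},\tag{4.2}$$

with $C_1$ independent of $\theta$. For fixed $\lambda$, $B_\theta(\lambda)$ is bounded in $\theta$.

We show by induction on $n$ that there are $F\in\mathcal K$ and $1/\Omega<\lambda_0<\dots<\lambda_{2n}$ such that

$$(-1)^jF(\lambda_j)>0\quad(0\le j\le2n),\qquad \beta\le\lambda F(\lambda)\le\beta'\ \text{ for large }\lambda,$$

where $\beta,\beta'$ are positive constants. For $n=0$ we take $F=D(\ell,\cdot)$ and $\lambda_0$ large.

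Given $F$, fix $M$ with $2Mw(0)/e>\beta'$ and set $\tilde F=F+M\theta B_\theta$. For sufficiently small $\theta$ we have $1/\theta>\lambda_{2n}$, and the following hold.

- The signs at $\lambda_0,\dots,\lambda_{2n}$ are unchanged.
- By Eq. (4.2), $\tilde F(1/\theta)\le\theta\,[\beta'+MB_\theta(1/\theta)]<0$.
- Since $MC_1\theta<\beta$, the function $\lambda\tilde F(\lambda)$ lies between positive constants for large $\lambda$.

Taking $\lambda_{2n+1}=1/\theta$ and $\lambda_{2n+2}$ large completes the induction.

Now replace $D_0$ in $F$ by $D(\theta,\cdot)/\theta$, with $\theta$ so small that the finitely many signs persist. Then $F=\int D\,d\mu$ for a positive measure $\mu$, which we may take symmetric about $\ell$. Lemma 2 supplies an increasing $h$, with $h-1$ an odd polynomial, for which $dH/d\omega$ has the same signs at the frequencies $1/\lambda_j$. Thus $H$ has a peak in $(1/\lambda_{2j},1/\lambda_{2j-1})$ for each $j=1,\dots,n$. ∎

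**Remark 3.** The construction gives no lower bound on how pronounced these peaks are. We also make no claim about the borderline case $\kappa=0$.

### 4.3 An SVM example under a triangular sweep

For the triangular sweep even the highest peak can move to zero frequency. This already happens for the monomials whose sinusoidal peaks converge to $\Omega_2\approx0.764$.

**Theorem 3.** *Let $h(x)=1+\alpha x^k$ with $k$ odd and $\alpha\neq0$. Under the triangular sweep, let $\omega_k$ be any stationary frequency of $H$, for instance a global maximiser. Then*

$$\omega_k\sim\frac{\pi}{2\sqrt k}\qquad(k\to\infty).$$

The proof is in Appendix A.2. When $h-1$ is odd, both lobes have area $H/2$. Theorem 3 and part 2 of Theorem 2 therefore also apply to the single-lobe area measured in Ref. [5].

## 5 A sweep for which the rule is exact

The dependence of the peak on $h$ can be removed entirely by changing the waveform.

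**Theorem 4.** *Under the symmetric sweep*

$$v(\theta)=\operatorname{sgn}(\cos\theta)\sqrt{|\cos\theta|},\tag{5.1}$$

*every monotone SVM has*

$$H=\frac{\omega}{1+\omega^2}\int_{-1}^1|h'(x)|\sqrt{1-x^4}\,dx,$$

*which peaks at exactly $\omega=1$. Conversely, suppose that under a symmetric sweep some frequency $\omega$ is stationary for the area $H$ of every monotone SVM. Then $\omega=1$ and the sweep is (5.1).*

*Proof.* For the sweep (5.1) we have $w=\sin\theta=\sqrt{1-v^4}$. Hence $\Phi=\lambda\sin\theta/(\lambda^2+1)$, and Eq. (2.2) gives the formula.

For the converse, Lemma 2 implies that $\partial_\lambda\Phi=Rw-2\lambda^2R^2w$ vanishes identically in $\theta$. Thus $w=2\lambda^2Rw$, which means that $-w''=\lambda^2w$ and $w(0)=w(\pi)=0$. Since $w$ is nonnegative and not identically zero, $\lambda=1$ and $w$ is a multiple of $\sin\theta$. The conditions $v(0)=1$ and $v(\ell)=0$ then give $v^2=\cos\theta$ on $[0,\ell]$. ∎

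**Remark 4.** The sweep (5.1) has infinite slope at zero voltage, but it can be smoothed. Take $v_\epsilon\propto\cos\theta\,(\cos^2\theta+\epsilon^2)^{-1/4}$. Up to a constant factor, its weight is $w=\rho_\epsilon\sin\theta$ with

$$\rho_\epsilon=\frac{|\cos\theta|(\cos^2\theta+2\epsilon^2)}{(\cos^2\theta+\epsilon^2)^{3/2}}\le2,\qquad \rho_\epsilon\to1\ \text{ in }L^1 .$$

On $[0,\pi]$ we have $G(\theta,\phi)\le\theta(\pi-\theta)/\pi\le\sin\theta$. Dropping the constant factor, $H/\int_0^\pi|p|\sin\theta\,d\theta$ therefore differs from $\omega/(1+\omega^2)$ by at most $\lambda\|\rho_\epsilon-1\|_{L^1}$. It is also bounded by $2\omega/(1+\omega^2)$. Hence every global maximiser tends to $1$ as $\epsilon\to0$, uniformly over all monotone SVMs.

### 5.1 Connection to measurements on physical SVMs

Let $f_*$ be the peak frequency of the total, unnormalised area under a sinusoidal voltage. By Theorem 1, the estimate

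$$\hat\tau=\frac{\sqrt{\Omega_2\Omega_3}}{2\pi f_*}\approx\frac{0.92}{2\pi f_*}$$

is correct within a factor $\sqrt{\Omega_3/\Omega_2}\approx1.21$ for every monotone SVM. Since the whole interval is attained, no estimate based on $f_*$ alone has a smaller worst-case factor.

Theorem 1 also gives two tests that require no fit of $h$. A device is not a monotone SVM if its sinusoidal area curve has two peaks. It is also not one if changing the amplitude moves $f_*$ by a factor $\Omega_3/\Omega_2\approx1.46$ or more.

Under a triangular voltage, several peaks do not by themselves establish several memory times. The value $0.93$ of Ref. [5] remains appropriate for the nearly linear devices for which it was derived, but Theorem 3 shows that it does not extend uniformly to nonlinear ones.

## 6 Conclusion

In summary, we determined how much the frequency of maximal hysteresis reveals about the memory time of a monotone SVM. A sinusoidal sweep gives exactly one peak, with $2\pi f\tau$ in the sharp interval $(\Omega_2,\Omega_3)\approx(0.764,1.112)$. A regular symmetric sweep confines all peaks to a device-independent interval when $\kappa<0$. When $\kappa>0$, as for the triangular sweep, it allows arbitrarily many peaks at arbitrarily low frequencies. The signed square root of a sinusoid is the only symmetric sweep whose peak does not depend on the device.

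All of these results assume a single, voltage-independent memory time. A natural next step is to apply the sweep (5.1) to fluidic channels, where any remaining drift of the peak with amplitude would signal a departure from the monotone SVM description.

## Appendix

### A.1 Low-frequency expansion of the kernel

*Proof of Lemma 6.* We work on $[0,\ell]$ and put

$$E=\frac{\cosh\lambda(\ell-\theta)}{\cosh z}=e^{-\xi}+\lambda e^{-z}S .$$

Then

$$\lambda\Phi=\lambda^2Rw=w-w(0)E+\gamma S+Rw''.\tag{A.1}$$

Indeed, $\lambda^2-\partial_\theta^2$ maps the right-hand side to $\lambda^2w$. The right-hand side also vanishes at $0$, and has zero derivative at $\ell$ because $S'(\ell)=1$.

We have $D=-\lambda^2\partial_\lambda\Phi=(1-\lambda\partial_\lambda)(\lambda\Phi)$ and $(1-\lambda\partial_\lambda)S=N$. Applying $1-\lambda\partial_\lambda$ to Eq. (A.1) therefore gives Eq. (4.1), with

$$r=-w(0)\lambda e^{-z}\,[N-(1-z)S]+(R+2\lambda^2R^2)w''.\tag{A.2}$$

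The square bracket lies between $0$ and $2zS$. Since $S\le\min\{\theta,1/\lambda\}$ and $\lambda^2ze^{-z}$ is bounded, the first term obeys the required estimate.

For the second term, $E\ge e^{-\xi}$ gives

$$R1=\frac{1-E}{\lambda^2}\le\min\{\theta/\lambda,\ \lambda^{-2}\}.$$

Positivity of $R$ then gives $\lambda^2R^21\le R1$. So the second term is at most $3\|w''\|_\infty R1$ in absolute value. ∎

### A.2 Monomials under a triangular sweep

*Proof of Theorem 3.* Put $y=\theta/\ell$ and $\chi(\xi)=1-(1+\xi)e^{-\xi}$. The triangular sweep has $w=w(0)(1-y)$, $\gamma=w(0)/\ell$ and $w''=0$. For $z\ge1$, Eqs. (4.1) and (A.2) give

$$\frac{D}{w(0)}=\chi(zy)-y+\varepsilon(y,z),\qquad |\varepsilon|\le3\,\frac{\sinh zy}{\cosh z}.\tag{A.3}$$

Let $\mathbb E$ be the average over $y\in[0,1]$ with density $k(1-y)^{k-1}$. By Eq. (2.2), $z_k=\ell/\omega_k$ solves $\mathbb ED=0$. The first step of Sec. 4.1 gives $z_k>1$.

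We first show that $z_k\to\infty$. Eq. (A.1) yields

$$\partial_\theta\Phi(0)=w(0)\left[\tanh z-\frac{1-\operatorname{sech}z}{z}\right].$$

The $z$-derivative of the bracket, multiplied by $z^2\cosh^2z$, is

$$z^2+\cosh^2z-\cosh z-z\sinh z=\frac{z^2}2+\sum_{j\ge2}\frac{2^{2j-1}-1-2j}{(2j)!}z^{2j}>0 .$$

Thus $D_0(\lambda)<0$ for every $\lambda$. The function $D/y$ extends continuously to $y=0$, jointly in $(y,z)$. The probability density proportional to $y(1-y)^{k-1}$ concentrates at $0$ as $k\to\infty$. Hence $\mathbb ED<0$ for large $k$, uniformly for $z$ in any compact subset of $[1,\infty)$. This proves $z_k\to\infty$.

For $y\le1/2$ we have $|\varepsilon|\le6zye^{-z/2}$. The event $y>1/2$ has probability $2^{-k}$, and there $|\varepsilon|\le3$. Since $\mathbb Ey=1/(k+1)$, it follows that $\mathbb E|\varepsilon(y,z_k)|=o(1/k)$. Eq. (A.3) now gives

$$\mathbb E\chi(z_ky)=\frac{1+o(1)}k.\tag{A.4}$$

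The function $\chi$ is strictly increasing with $\chi(0)=0$, so the left-hand side is at least $(1-1/k)^k\chi(z_k/k)$. Therefore $z_k/k\to0$.

Finally, $\chi'(\xi)=\xi e^{-\xi}$ implies $\xi^2/2-\xi^3/3\le\chi(\xi)\le\xi^2/2$. With $\mathbb Ey^2=2/[(k+1)(k+2)]$ and $\mathbb Ey^3\le6/k^3$, we obtain

$$\mathbb E\chi(z_ky)=(1+o(1))\,\frac{z_k^2}{k^2}.$$

Comparison with Eq. (A.4) gives $z_k\sim\sqrt k$, and hence $\omega_k\sim\pi/(2\sqrt k)$. ∎
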